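\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{The Smoothing Path of the Generalized Heron Problem Can Diverge: Exact Thresholds for Cycling in Majorization-Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chi and Lange solve the generalized Heron problem by replacing each distance $t$ with $\sqrt{t^2+\eps}$, applying a majorization-minimization (MM) algorithm, and sending $\eps$ to $0$. When there are several solutions, their analysis leaves open whether the smoothed minimizers or the iterates have a limit. We show that both can diverge, already for four compact convex sets in the plane, and we determine how fast $\eps$ must fall to prevent cycling. In dimension at least two, a preset positive sequence $\eps_m\to0$ makes the iterates converge on every problem if and only if it is summable. Alternatively, one can set $\sqrt\eps=r(\tau)$, where $\tau$ is the sum of the previous step sizes and $r$ decreases to $0$. In dimension at least three, the iterates then converge on every problem if and only if $r(\tau)=O(1/\tau)$. This threshold lies beyond the usual summability conditions. We reach it through an energy function for jointly convex perturbations, which also yields the exact threshold for increasing penalties in the proximal distance algorithm on Lipschitz convex problems with bounded solution sets.
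\end{abstract}

\section{Introduction.}

In an article in the \emph{American Mathematical Monthly}, Chi and Lange \cite{CL} gave an algorithm for the following problem of Mordukhovich, Nam, and Salinas \cite{MNS}. The data are nonempty closed convex \emph{targets} $C_1,\ldots,C_k$ in $\Real^d$, positive weights $\gamma_i$, and a nonempty closed convex constraint set $S$. The task is to
\begin{equation}\label{eq:heron}
\text{minimize } D(x):=\sum_{i=1}^k\gamma_i\,d(x,C_i)\text{ subject to }x\in S,
\end{equation}
with distances measured in the Euclidean norm. As in \cite{CL}, we assume throughout that $S$ or one of the targets is bounded. The solution set $M$ is then nonempty, compact, and convex. We write $D_*$ for the minimum value.

The case of singleton targets is the Fermat-Weber problem. Its classical solver is Weiszfeld's algorithm, which breaks down when an iterate lands on a target; Beck and Sabach \cite{BS} recount the history. Location theorists have long removed the singularity by hyperbolic smoothing \cite{EWW}. Chi and Lange carry this remedy over to problem (\ref{eq:heron}). They minimize
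\[
D_\eps(x)=\sum_{i=1}^k\gamma_i\sqrt{d(x,C_i)^2+\eps}
\]
by the majorization-minimization (MM) principle and lower $\eps$ as they go. They prove that all cluster points of the minimizers $y_\eps$ of $D_\eps$ on $S$, as $\eps\to0$, belong to $M$ \cite[Proposition 6.3]{CL}. Thus the \emph{smoothing path} $y_\eps$ converges if the solution is unique. In discussing an example with many solutions, they also raise the possibility that MM iterates might cycle, although they never observe it.

Our purpose is to decide what happens without uniqueness. The smoothing path can diverge in the plane, even when there is no constraint, all weights are equal, and each $y_\eps$ is unique. The same example makes the iterates diverge from every starting point if $\eps$ falls too slowly. It follows that for $d\ge2$ a preset positive sequence $\eps_m\to0$ is safe on all problems exactly when $\sum_m\eps_m<\infty$ (Theorem \ref{thm:preset}). Strictly convex targets, on the other hand, never cause cycling (Proposition \ref{prop:strict}).

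Summability is not the last word, however. The MM update is a projected gradient step with a step size $\lambda_m$ of its own choosing, and the sum $\tau_m=\lambda_1+\cdots+\lambda_m$ is a better clock than $m$. Suppose that $\sqrt{\eps_m}=r(\tau_{m-1})$ for a positive function $r$ decreasing to $0$. Our main result (Theorem \ref{thm:clock}) says that for $d\ge3$ the iterates converge on all problems exactly when
\[
r(\tau)=O(1/\tau).
\]
The choice $r(\tau)=1/(1+\tau)$ gives both convergence and a uniform $O(m^{-1/2})$ error bound, a combination that no preset sequence $\eps_m\to0$ offers when $d\ge2$. The argument also applies to a descendant of Chi and Lange's method, the proximal distance algorithm \cite{CZL,KZL}. Under the assumptions of Theorem \ref{thm:pd}, its increasing penalties $\rho_m$ are safe exactly when they grow at least as fast as a multiple of $\sqrt m$.

There is a substantial literature on descent methods with a vanishing perturbation. The general convergence theorems known to us either assume a well-behaved path of minimizers or require the accumulated perturbation to be finite \cite{AC,Com,ACP}. In our notation the latter condition reads $\sum_m\lambda_m\sqrt{\eps_m}<\infty$. For proximal distance iterations it reads $\sum_m\rho_m^{-2}<\infty$; compare \cite{Bert}. Both sums diverge at the thresholds found here. On the negative side, ill-behaved central paths for general convex programs appear in \cite{GGK,BP}, and oscillating cycles of relaxed projections in $\Real^3$ appear in \cite{CRW}. Our three-dimensional examples are in the spirit of these constructions. The planar example uses a different mechanism, tied to the way hyperbolic smoothing pushes a point off a target.

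The plan is as follows. We first recall the MM algorithm and some convex analysis. Three examples then display the ways convergence can fail. The convergence theory, including the matching positive results, comes last.

\section{The MM Algorithm.}

Fix $\eps>0$, and put $\eta=\sqrt\eps$, $\varphi(t)=\sqrt{t^2+\eps}$, and $\Gamma=\sum_i\gamma_i$. Then $D\le D_\eps\le D+\Gamma\eta$. Let $P_C$ denote projection onto $C$. At the current point $x$, define
\[
w_i=\frac{\gamma_i}{\varphi(d(x,C_i))},\qquad \lambda=\Big(\sum_iw_i\Big)^{-1}.
\]
We take the following facts from \cite{CL}. The function $D_\eps$ is convex and differentiable, with $\nabla D_\eps(x)=\sum_iw_i[x-P_{C_i}(x)]$. It is majorized by the quadratic
\[
g(u\mid x)=D_\eps(x)+\langle\nabla D_\eps(x),u-x\rangle+\frac{\|u-x\|^2}{2\lambda},
\]
whose minimizer on $S$ is
\[
\psi_\eps(x)=P_S\big[x-\lambda\nabla D_\eps(x)\big]=P_S\Big[\lambda\sum_iw_iP_{C_i}(x)\Big].
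\]
The fixed points of $\psi_\eps$ are the minimizers of $D_\eps$ on $S$.

For $x\in S$ we also have
\begin{equation}\label{eq:bounds}
\frac\eta\Gamma\le\lambda\le\frac{D_\eps(x)}{\Gamma^2},\qquad \|\psi_\eps(x)-x\|\le\Gamma\lambda .
\end{equation}
These follow in turn from $\varphi\ge\eta$, the Cauchy-Schwarz inequality, and the nonexpansiveness of $P_S$.

\begin{proposition}
If $x,u\in S$ and $x^+=\psi_\eps(x)$, then
\begin{align}
\lambda[D_\eps(x^+)-D_\eps(u)]&\le\tfrac12\|x-u\|^2-\tfrac12\|x^+-u\|^2,\label{eq:step}\\
\lambda[D_\eps(x^+)-D(u)]&\le\tfrac12\|x-u\|^2-\tfrac12\|x^+-u\|^2+\eps.\label{eq:fejer}
\end{align}
\end{proposition}
\begin{proof}
Majorization and the optimality of $x^+$ give
\[
D_\eps(x^+)\le g(x^+\mid x)\le g(u\mid x)-\frac{\|u-x^+\|^2}{2\lambda}.
\]
It remains to bound $D_\eps(x)+\langle\nabla D_\eps(x),u-x\rangle$. By convexity it is at most $D_\eps(u)$, which proves (\ref{eq:step}). It also equals
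\[
\sum_iw_i\big[\eps+\langle x-P_{C_i}(x),u-P_{C_i}(x)\rangle\big].
\]
The $i$th inner product is at most $d(x,C_i)\,d(u,C_i)$. Hence the sum is at most $\eps/\lambda+D(u)$, which proves (\ref{eq:fejer}).
\end{proof}

A \emph{run} is a sequence $x_m=\psi_{\eps_m}(x_{m-1})$, $m\ge1$, with $x_0\in S$ and $0<\eps_m\to0$. We write $\eta_m=\sqrt{\eps_m}$, denote the $m$th step size by $\lambda_m$, and put $\tau_m=\lambda_1+\cdots+\lambda_m$, with $\tau_0=0$.

A \emph{rule} is a nonincreasing function $r:[0,\infty)\to(0,\infty)$ tending to $0$. It generates a run through the choice $\eta_m=r(\tau_{m-1})$. In that case $\tau_m\to\infty$, since otherwise (\ref{eq:bounds}) would bound $\lambda_m$ away from $0$. In particular, $\eps_m$ does tend to $0$.

\section{Background on Convex Analysis.}

It pays to regard $\eta$ as an extra variable. Let $f:\Real^d\to\Real\cup\{\infty\}$ be convex and lower semicontinuous, with finite minimum $f_*$ attained on a nonempty bounded set $M$. Call $F:\Real^d\times[0,\infty)\to\Real\cup\{\infty\}$ a \emph{convex perturbation} of $f$ if it is jointly convex and, for some constant $\ell$,
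\[
F(x,\eta)\ge f(x)\ \text{ for all }x,\qquad F(z,\eta)\le f_*+\ell\eta\ \text{ for all }z\in M.
\]
Given positive numbers $\lambda_m$ and $\eta_m$, call $x_m$ a \emph{descent sequence} if $F(x_0,\eta)$ is finite for all $\eta>0$ and
\begin{equation}\label{eq:descent}
\lambda_mF(x_m,\eta_m)+\tfrac12\|x_m-u\|^2\le\lambda_mF(u,\eta_m)+\tfrac12\|x_{m-1}-u\|^2
\end{equation}
for all $u$ and all $m\ge1$. Again $\tau_m=\lambda_1+\cdots+\lambda_m$.

For the Heron problem, take $f=D$ and $F(x,\eta)=D_{\eta^2}(x)$ on $S$, and let both be $\infty$ off $S$. Joint convexity holds because $\sqrt{d(x,C_i)^2+\eta^2}$ is the distance from $(x,\eta)$ to $C_i\times\{0\}$. One can take $\ell=\Gamma$, and (\ref{eq:step}) shows that every run is a descent sequence. The next result is standard, but we will need its proof.

\begin{proposition}\label{prop:approach}
If a descent sequence has $\eta_m\to0$ and $\tau_m\to\infty$, then $d(x_m,M)\to0$.
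\end{proposition}
\begin{proof}
Fix $\delta>0$. By compactness and convexity there is $c>0$ such that $f(x)\ge f_*+2c$ whenever $d(x,M)\ge\delta$. Put $u=P_M(x_{m-1})$ in (\ref{eq:descent}). As soon as $\ell\eta_m\le c$, we obtain
\[
d(x_m,M)^2\le\max\big\{\delta^2,\ d(x_{m-1},M)^2-2c\lambda_m\big\}.
\]
Since $\tau_m\to\infty$, eventually $d(x_m,M)\le\delta$.
\end{proof}

Runs therefore come in two kinds. If $\tau_m$ is bounded, then the run has finite length by (\ref{eq:bounds}) and converges. Otherwise
\begin{equation}\label{eq:slow}
d(x_m,M)\to0\qquad\text{and}\qquad\|x_m-x_{m-1}\|\to0.
\end{equation}
For the second limit, put $u=x_{m-1}$ in (\ref{eq:step}) to get
\[
\tfrac12\|x_m-x_{m-1}\|^2\le\lambda_m[D(x_{m-1})+\Gamma\eta_m-D_*],
\]
and note that $\lambda_m$ is bounded by (\ref{eq:bounds}). A run can thus diverge only by drifting slowly along $M$.

Finally, we recall three familiar facts. The nonempty compact convex subsets of a square form a compact space under the Hausdorff metric. The projection $P_K(x)$ is jointly continuous in $K$ and $x$. By Baire's theorem, a countable intersection of dense open subsets of a compact metric space is dense. A property that holds on such an intersection is called \emph{generic}.

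\section{Examples.}

All weights in this section equal $1$.

\subsection{Three Segments and a Convex Set in $\Real^2$.}

Write points as $x=(s,h)$, and let $Q=[-1,1]\times[0,1]$. Let $C_1$, $C_2$, and $C_3$ be the bottom, top, and right sides of $Q$. The fourth target $K$ belongs to the compact space $\mathcal K$ of compact convex subsets of $[-1,0]\times[0,1]$ that contain the origin. Take $S=\Real^2$.

All solutions lie in $Q$, and $\psi_\eps$ maps the plane into $Q$. On $Q$, with $q=d(x,K)$, we have
\[
D(x)=2-s+q,\qquad D_\eps(x)=\varphi(h)+\varphi(1-h)+\varphi(1-s)+\varphi(q).
\]
The second function is strictly convex on $Q$. Hence $y_\eps$ is unique and depends continuously on $\eps$ and $K$. Since $q\ge s$, the solution set is
\[
M=[0,1]\times[0,a],\qquad a=a(K)=\max\{h:(0,h)\in K\}.
\]

\begin{proposition}\label{prop:plane}
Fix a positive sequence $\eps_m\to0$. For generic $K\in\mathcal K$, the solution set is $[0,1]\times\{0\}$ and the following statements hold.

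(a) The sequence $y_{\eps_m}$ diverges. Every point of $[\frac12,1]\times\{0\}$ is a cluster point of $y_\eps$ as $\eps\to0$.

(b) If $\sum_m\eps_m=\infty$, then for every starting point, every point of $[\frac12,1]\times\{0\}$ is a cluster point of the run.
\end{proposition}

The idea is that smoothing lifts the point slightly off the bottom side, so that it feels the fine shape of $K$ near the origin. A corner there sends it toward $s=1$. A vertical edge, however short, sends it toward $s=\frac12$. A generic set imitates each shape at infinitely many scales.

\begin{proof}
Call $x_m=(s_m,h_m)$ a \emph{test sequence} if $x_m=y_{\eps_m}$ for all $m$, or if it is a run and $\sum_m\eps_m=\infty$. In both cases $d(x_m,M)\to0$. For minimizers this follows from $D(y_\eps)\le D_*+\Gamma\eta$. For runs, (\ref{eq:bounds}) gives $\tau_m\to\infty$, so (\ref{eq:slow}) applies.

Let $\Delta$ denote the change in a quantity when $x\in Q$ is replaced by $\psi_\eps(x)$. We will use one observation twice. If $\Psi$ is bounded on $Q$ and $c>0$, then
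\begin{equation}\label{eq:drift}
\Delta\Psi\ge c\,\eps
\end{equation}
cannot hold along an entire tail of a test sequence. Indeed, minimizers are fixed points, and along a run the increments would sum to $\infty$.

Assume $\eps\le\frac12$, so that $\varphi(q)\le2$ on $Q$. The function $b(t)=1-\varphi'(t)$ is decreasing and satisfies
\[
\frac{\eps}{2\varphi(t)^2}\le b(t)=\frac{\eps}{\varphi(t)[\varphi(t)+t]}\le\frac{\eps}{2t^2}.
\]
Put $p=(p_1,p_2)=P_K(x)$, $n=(n_1,n_2)=(x-p)/\varphi(q)$, and $\nu=1-n_1$. The MM step is
\begin{equation}\label{eq:planestep}
\Delta s=\lambda[\nu-b(1-s)],\qquad \Delta h=\lambda[b(h)-b(1-h)-n_2].
\end{equation}
If $\varphi_{\min}$ is the smallest of the four summands of $D_\eps(x)$, then $\varphi_{\min}/4\le\lambda\le\varphi_{\min}$. Moreover,
\begin{equation}\label{eq:nu}
2\nu\ge1-n_1^2=n_2^2+\frac{\eps}{\varphi(q)^2}.
\end{equation}

\medskip\noindent\emph{Step 1: a corner.} Suppose $K\subset\{s\le-\kappa h\}$ for some $\kappa>0$. We claim that every test sequence has $\limsup s_m=1$. Here $a=0$, so $h_m\to0$.

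First we show that $hn_2\le B\nu$ for a constant $B$ depending only on $\kappa$. If $p=0$, then $hn_2=\varphi(q)n_2^2\le4\nu$. If $p\ne0$, then $p_1<0$. Since $0\in K$, we have $\langle n,p\rangle\ge0$, whence
\[
n_1|p_1|\le n_2p_2\le|n_2||p_1|/\kappa.
\]
Because $\|n\|\le1$, this forces $n_1\le(1+\kappa^2)^{-1/2}$. Thus $\nu$ is bounded away from $0$, while $hn_2\le1$.

Now fix $\sigma<1$, and suppose that $s\le\sigma$ and $h\le\min\{\frac12,1-\sigma\}$. Then $\lambda\le\varphi(h)\le1$ and $b(1-h)\le2\eps\le1$. Put $u=\lambda b(h)$. Using (\ref{eq:planestep}), (\ref{eq:nu}), and the inequality $(X-Y)^2\ge X^2/2-Y^2$, we find
\[
\Delta(h^2)=2h\,\Delta h+(\Delta h)^2\ge2hu+\tfrac12u^2-(2B+4)\lambda\nu-6\lambda\eps.
\]
Therefore $\Psi=h^2+(2B+5)s$ satisfies
\[
\Delta\Psi\ge2hu+\tfrac12u^2+\lambda\nu-\Big[6+\frac{2B+5}{2(1-\sigma)^2}\Big]\lambda\eps .
\]
The number $\varphi_{\min}$ is either $\varphi(q)$ or $\varphi(h)$. In the first case (\ref{eq:nu}) gives $\lambda\nu\ge\eps/[8\varphi(q)]\ge\eps/16$. In the second case $u\ge[\varphi(h)-h]/4$, and
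\[
2hu+\tfrac12u^2\ge\frac{2h[\varphi(h)-h]+[\varphi(h)-h]^2}{32}=\frac\eps{32}.
\]
Since $\lambda\le\varphi(h)$, it follows that $\Delta\Psi\ge\eps/64$ once $h$ and $\eps$ are small. By the observation on (\ref{eq:drift}), no tail of a test sequence stays in $\{s\le\sigma\}$. This proves the claim.

\medskip\noindent\emph{Step 2: an edge.} Suppose $0<a<\frac12$. We claim that every test sequence has $\liminf s_m\le\frac12$. If not, there is $\sigma\in(\frac12,1)$ with $s_m\ge\sigma$ eventually.

Let $x\in Q$ have $s\ge\sigma$, and put $v=\max\{h-a,0\}$. If $h\le a$, then $p=(0,h)$ and $n_2=0$. If $h>a$, then the projection inequality for the point $(0,a)\in K$ reads
\[
(s-p_1)(-p_1)+(h-p_2)(a-p_2)\le0.
\]
The first product is nonnegative, so $a\le p_2\le h$. In both cases
\begin{equation}\label{eq:n2}
0\le\varphi(q)n_2\le v.
\end{equation}

When $h\le a$, equation (\ref{eq:planestep}) gives $\Delta h>0$. Thus a fixed point with $s\ge\sigma$ has $h>a$. Late in a run, the steps are shorter than $a/2$, so at each step $h$ either increases strictly or ends above $a/2$. Since also $d(x_m,M)\to0$, there is $h_0>0$ such that $h_0\le h\le\frac12$ along a tail of the test sequence, and $v\to0$. We work on such a tail.

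We have $\|n\|\ge n_1\ge s/\varphi(q)\ge\frac14$ and $q\ge\sigma$. Hence
\[
\nu=b(q)+\frac{n_2^2}{\|n\|+n_1}\le b(\sigma)+2n_2^2.
\]
The ratio $b(\sigma)/b(1-\sigma)$ tends to $(1-\sigma)^2/\sigma^2<1$ as $\eps\to0$, and $b(1-s)\ge b(1-\sigma)$. So there is $c_1>0$ such that, for small $\eps$,
\[
\Delta s\le2\lambda n_2^2-c_1\lambda b(1-s).
\]
Next put $e=b(h)-b(1-h)$, so that $0\le e\le\eps/(2h_0^2)$ and $\Delta h=\lambda(e-n_2)$. Inequality (\ref{eq:n2}) and the bound $\lambda\le\varphi(q)$ give
\[
\Delta(v^2)\le2v\,\Delta h+(\Delta h)^2\le-\lambda\varphi(q)n_2^2+\lambda e(2v+\lambda e).
\]
As $\varphi(q)\ge\frac12$, the function $\Psi=-s-4v^2$ satisfies
\[
\Delta\Psi\ge c_1\lambda b(1-s)-4\lambda e(2v+\lambda e).
\]
The last term is $o(\eps)$ along the tail. Furthermore, $\varphi(1-s)\le1$ and $\lambda\ge h_0\varphi(1-s)/4$, so $\lambda b(1-s)\ge h_0\eps/8$. Thus (\ref{eq:drift}) holds along a tail, a contradiction.

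\medskip\noindent\emph{Step 3: a generic set.} The sets of Step 1 are dense in $\mathcal K$. To see this, apply the linear map $(s,h)\mapsto((1-\kappa)s-\kappa h,h)$ with $\kappa$ small. The sets of Step 2 are dense too, as one sees by taking the convex hull of a set from Step 1 and a point $(0,a)$ with $a$ small.

For each positive integer $j$, consider the following three conditions on $K$:
\[
a(K)<\tfrac1j;\qquad s_m>1-\tfrac1j\text{ for some }m\ge j;\qquad s_m<\tfrac12+\tfrac1j\text{ for some }m\ge j.
\]
The first is open because $a$ is upper semicontinuous, and it holds for the sets of Step 1. For $x_m=y_{\eps_m}$, the other two are open by continuity and dense by Steps 1 and 2. For runs with $\sum_m\eps_m=\infty$, require them for every choice of $x_1\in Q$. They remain open, since $Q$ is compact and $x_m$ is continuous in $(K,x_1)$. They remain dense by Steps 1 and 2, which concern only tails.

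Consequently, for generic $K$ we have $a(K)=0$, and all test sequences satisfy
\[
h_m\to0,\qquad\limsup s_m=1,\qquad\liminf s_m\le\tfrac12.
\]
The intermediate cluster points come from the continuity of $y_\eps$ in part (a) and from (\ref{eq:slow}) in part (b).
\end{proof}

In particular, solving the smoothed problems exactly for $\eps=10^{-1},10^{-2},\ldots$ need not produce a convergent sequence.

\subsection{Two Halfspaces and a Twisted Body in $\Real^3$.}\label{sec:twist}

One might blame the particular function $\sqrt{t^2+\eps}$. In three dimensions, however, a single problem defeats all the usual substitutes. Let $\varphi_\eps(t)$ be jointly continuous for $\eps,t\ge0$, with $\varphi_0(t)=t$. For $\eps>0$, suppose that $\varphi_\eps$ is convex, differentiable, and strictly increasing, with $\varphi_\eps'(0)=0$.

Write points as $(t,h,s)$, and take the targets
\begin{equation}\label{eq:half}
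C_1=\{t\le0\},\qquad C_2=\{h-t\le-\sqrt2\}.
\end{equation}
Let $S$ be the closed convex hull of the curve $(t,t^2,\sin(1/t))$, $0<t\le1$. This is a body of the kind used in \cite{CRW}. On $S$ the smoothed objective is
\[
\varphi_\eps(t)+\varphi_\eps\big(1+(h-t)/\sqrt2\big).
\]
It is strictly increasing in $h$, so a minimizer has $h=t^2$. The resulting function of $t\in[0,1]$ is strictly convex. Its minimizer $t_\eps$ is therefore continuous in $\eps$. Inspection of the derivative at $0$ shows that $t_0=0$ and that $t_\eps>0$ for $\eps>0$.

For $\eps>0$, the affine function $h-2t_\eps t+t_\eps^2$ is nonnegative on the closure of the curve and vanishes at just one of its points. Hence the unique smoothed minimizer is $(t_\eps,t_\eps^2,\sin(1/t_\eps))$. It has no limit as $\eps\to0$.

\subsection{Two Halfspaces and a Creased Body in $\Real^3$.}

We return to hyperbolic smoothing. Put $\omega_n=2^{-n}/10$ and $a_0=1/10$. Given positive numbers $a_n\le a_{n-1}/4$, define the Lipschitz convex function
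\[
W(t,s)=\sum_{n=1}^\infty\omega_n\max\big\{t-a_n[2+(-1)^ns],\,0\big\}.
\]
Every subgradient $(W_t,W_s)$ satisfies $0\le W_t\le1/10$ and $|W_s|<1$. In addition,
\begin{equation}\label{eq:push}
-(-1)^nW_s\ge\tfrac12\omega_na_n\qquad\text{if }|s|\le1\text{ and }3a_n<t<a_{n-1}.
\end{equation}
Indeed, near such a point the first $n-1$ terms vanish and the $n$th is affine. The sum of the remaining terms has Lipschitz constant at most $\omega_na_n/7$ in $s$. Thus the graph of $W$ tilts in alternate directions as $t$ decreases.

\begin{proposition}\label{prop:crease}
Let $r$ be a rule with $\sup_\tau\tau r(\tau)=\infty$. There is a Heron problem in $\Real^3$ with two targets on which every run generated by $r$ diverges.
\end{proposition}
\begin{proof}
Use the targets (\ref{eq:half}) and the constraint set
\[
S=\{(t,h,s):0\le t\le1,\ |s|\le1,\ W(t,s)\le h\le1\}.
\]
On $S$ we have $D=1+(1-1/\sqrt2)t+h/\sqrt2$. Whatever the $a_n$ may be, $M=\{(0,0)\}\times[-1,1]$ and
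\[
D(x)-D_*\ge\tfrac14d(x,M),\qquad d(x,M)^2\le2,\qquad\lambda_m\le\Lambda:=\sqrt{1+r(0)^2}.
\]
The proof of Proposition \ref{prop:approach} therefore supplies, for each $\delta>0$, a number $T(\delta)$ such that $\tau_m\ge T(\delta)$ implies $d(x_m,M)<\delta$. This number depends on $r$ but not on the $a_n$ or on $x_0\in S$.

Choose $\sigma_n$ and $a_n=r(\sigma_n)/13$ recursively, so that
\[
\sigma_n\ge\max\{n,\ 2T(a_{n-1}),\ 12\Lambda+20\},\qquad r(\sigma_n/2)\le a_{n-1},\qquad\omega_na_n\sigma_n\ge16.
\]
The hypothesis on $r$ makes this possible, and $a_n\le a_{n-1}/13$.

Consider a step $m$ in the window $\sigma_n/2\le\tau_{m-1}\le\sigma_n$. Both $x_{m-1}$ and $x_m$ are at distance less than $a_{n-1}\le1/10$ from $M$, and $13a_n\le\eta_m\le1/10$. It follows that $\varphi(t_{m-1})/2\le\lambda_m\le\varphi(t_{m-1})$ and
\[
\nabla D_{\eps_m}(x_{m-1})=\big(\varphi'(t_{m-1})-\kappa,\ \kappa,\ 0\big)\quad\text{for some }\kappa\in[3/5,1/\sqrt2].
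\]
This gradient has norm at most $1$.

The set $S$ has interior points at which all its defining inequalities are strict, and the constraints $t\le1$ and $h\le1$ are inactive at $x_m$. The optimality conditions for projection onto $S$ thus provide $\mu_m\ge0$ and a subgradient $(W_t,W_s)$ at $(t_m,s_m)$ such that
\begin{align*}
t_m&\ge t_{m-1}-\lambda_m\varphi'(t_{m-1})+\lambda_m\kappa-\mu_mW_t,\\
h_m&=h_{m-1}-\lambda_m\kappa+\mu_m,\\
s_m&=P_{[-1,1]}(s_{m-1}-\mu_mW_s).
\end{align*}
Since $x_{m-1}\in S$, the projection moves its argument by at most $\lambda_m$. Hence $\mu_m\le\lambda_m$. Also $\lambda_m\varphi'(t_{m-1})\le t_{m-1}$, so the first line gives
\[
t_m\ge\lambda_m/2\ge\eta_m/4>3a_n.
\]
By (\ref{eq:push}) and the third line,
\[
(-1)^ns_m\ge\min\big\{1,\ (-1)^ns_{m-1}+\tfrac12\mu_m\omega_na_n\big\}.
\]
Summing the second line over the window yields
\[
\sum_m\mu_m\ge\tfrac35(\sigma_n/2-\Lambda)-1\ge\sigma_n/4.
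\]
Since $\omega_na_n\sigma_n/8\ge2$, the window ends with $s_m=(-1)^n$. This happens for every $n$.
\end{proof}

\section{Convergence Theory.}

Each of our examples has a target whose boundary contains a segment. This is unavoidable. Following \cite{CL}, call a set strictly convex if the open segment between any two distinct points of the set lies in its interior. Singletons and balls qualify. Chi and Lange prove uniqueness for strictly convex targets that are not collinear. The next result shows that their second hypothesis is not needed for convergence.

\begin{proposition}\label{prop:strict}
Suppose all targets are strictly convex. Then every run converges. If $D_*>0$, every selection of minimizers $y_\eps$ also converges as $\eps\to0$. If in addition $M$ is not a singleton, the limit of $y_\eps$ is the unique minimizer on $M$ of
\[
H(x)=\sum_{j\in J}\frac{\gamma_j}{d(x,C_j)},\qquad J=\{j:M\not\subset C_j\}.
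\]
\end{proposition}
\begin{proof}
We need only consider runs satisfying (\ref{eq:slow}), and we may assume that $M$ is not a singleton. If $D_*=0$, then every $z\in M$ minimizes every $D_\eps$. By (\ref{eq:step}), $\|x_m-z\|$ is nonincreasing. Taking $z$ to be a cluster point proves convergence.

Suppose $D_*>0$, so that $J$ is nonempty. The convex functions $d(\cdot,C_i)$ have a constant weighted sum on $M$, so each is affine there. A relative interior point $x^\circ$ of $M$ therefore lies outside $C_j$ for $j\in J$. By strict convexity it lies in the interior of every other target. Hence $x^\circ$ is a local, and thus global, minimizer on $S$ of $\sum_{j\in J}\gamma_jd(\cdot,C_j)$. This sum is consequently at least $D_*$ on $S$.

For $j\in J$, the function $d(\cdot,C_j)$ cannot be a positive constant on a nondegenerate segment. If it were, equality in the triangle inequality would make the vectors $x-P_{C_j}(x)$ agree at the two ends. The midpoint would then project onto the midpoint of two distinct points of $C_j$. That point is interior to $C_j$, which is impossible. It follows that $M$ is a segment and that $H$ is strictly convex on the part of $M$ where it is finite. Let $z$ be its unique minimizer on $M$.

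The identity $\varphi(t)=t+\eps/[\varphi(t)+t]$ now gives, for $x\in S$,
\[
D_\eps(x)-D_\eps(z)\ge\eps\Big[\sum_{j\in J}\frac{\gamma_j}{\varphi(d(x,C_j))+d(x,C_j)}-\frac{H(z)}2\Big].
\]
Thus points of $S$ that approach $M$ and satisfy $D_\eps(x)\le D_\eps(z)$ must tend to $z$ as $\eps\to0$. In particular, $y_\eps\to z$.

At each step of a run, (\ref{eq:step}) shows that either $D_{\eps_m}(x_m)\le D_{\eps_m}(z)$ or $\|x_m-z\|\le\|x_{m-1}-z\|$. If the first alternative occurs infinitely often, then $x_m\to z$. Otherwise $\|x_m-z\|$ converges, so there are at most two cluster points on the segment $M$. Since the steps tend to $0$, there is only one.
\end{proof}

For arbitrary targets the schedule matters. In the next theorem, sufficiency is the usual quasi-Fej\'er argument. The point is that its hypothesis cannot be weakened.

\begin{theorem}\label{thm:preset}
Let $d\ge2$, and fix a positive sequence $\eps_m\to0$. The runs with this schedule converge for every Heron problem in $\Real^d$ and every starting point if and only if $\sum_m\eps_m<\infty$. If also $\sum_m\sqrt{\eps_m}=\infty$, then their limits are solutions.
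\end{theorem}
\begin{proof}
For necessity, place the example of Proposition \ref{prop:plane}(b) in a coordinate plane. Conversely, (\ref{eq:fejer}) gives $\|x_m-z\|^2\le\|x_{m-1}-z\|^2+2\eps_m$ for all $z\in M$. Summability therefore makes $\|x_m-z\|$ converge. If $\tau_m\to\infty$, then (\ref{eq:slow}) supplies a cluster point $z\in M$, and $x_m\to z$. If $\tau_m$ is bounded, the run has finite length. By (\ref{eq:bounds}), the latter case cannot occur when $\sum_m\sqrt{\eps_m}=\infty$.
\end{proof}

To go beyond summability we must avoid paying an error at every step. We do so by comparing $x_m$ with a mixture of a solution and an average of past iterates. The averaging is carried out in the variables $(x,\eta)$ together, and the mixture is chosen to have last coordinate exactly $\eta_m$.

Two ingredients have precedents. Moving comparison points occur in Zamani and Glineur's analysis of the last subgradient iterate \cite{ZG}. The subtraction of energies belonging to two solutions is the device by which Jang and Ryu \cite{JR} proved convergence of Nesterov's iterates.

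\begin{theorem}\label{thm:energy}
Let $x_m$ be a descent sequence for a convex perturbation $F$ of $f$. Suppose that $\eta_m$ is nonincreasing, $\tau_m\to\infty$, and $\eta_m(1+\tau_m)<L$ for some constant $L$ and all $m\ge1$. Then $x_m$ converges to a minimizer of $f$. If $F$ is nondecreasing in $\eta$, then also
\begin{equation}\label{eq:rate}
f(x_m)-f_*\le\frac{F(x_0,L)-f_*+\frac12d(x_0,M)^2}{1+\tau_m}.
\end{equation}
\end{theorem}
\begin{proof}
Put $T_m=1+\tau_m$, and for $m\ge1$ define
\[
\theta_m=\frac{\eta_mT_{m-1}}L,\qquad\beta_m=\frac{\theta_m}{1-\theta_m},\qquad\alpha_m=\frac{\lambda_m}{(1-\theta_m)T_m}.
\]
With $\theta'_m=\eta_mT_m/L<1$, direct calculation gives
\begin{equation}\label{eq:alg}
1-\alpha_m=\beta_m\frac{1-\theta_m'}{\theta_m'},\qquad(1-\alpha_m)\frac L{T_{m-1}}+\alpha_m\eta_m=\frac L{T_m}.
\end{equation}
In particular, $0<\alpha_m<1$. Monotonicity of $\eta_m$ gives $\theta_{m+1}\le\theta_m'$, and hence
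\begin{equation}\label{eq:beta}
(1-\alpha_m)\beta_{m+1}\le\beta_m.
\end{equation}

Let $e_m=F(x_m,\eta_m)-f_*$. This number is nonnegative, and it is finite by (\ref{eq:descent}) with $u=x_0$. Starting from $\bar x_0=x_0$ and $\bar e_0=F(x_0,L)-f_*$, form the averages
\[
\bar x_m=(1-\alpha_m)\bar x_{m-1}+\alpha_mx_m,\qquad\bar e_m=(1-\alpha_m)\bar e_{m-1}+\alpha_me_m.
\]
Joint convexity and the second identity in (\ref{eq:alg}) show by induction that
\[
F(\bar x_m,L/T_m)-f_*\le\bar e_m.
\]
The definition of $\alpha_m$ also yields
\begin{equation}\label{eq:tele}
T_m\bar e_m-T_{m-1}\bar e_{m-1}=\frac{\lambda_m}{1-\theta_m}(e_m-\theta_m\bar e_{m-1}).
\end{equation}

Now fix $z\in M$, and let $u=\theta_m\bar x_{m-1}+(1-\theta_m)z$. Then
\[
(u,\eta_m)=\theta_m(\bar x_{m-1},L/T_{m-1})+(1-\theta_m)(z,0).
\]
Since $F(z,0)=f_*$, joint convexity gives $F(u,\eta_m)-f_*\le\theta_m\bar e_{m-1}$. Moreover, $\|x-u\|^2$ differs from $\theta_m\|x-\bar x_{m-1}\|^2+(1-\theta_m)\|x-z\|^2$ by a quantity independent of $x$. Substitute $u$ in (\ref{eq:descent}), divide by $1-\theta_m$, and apply (\ref{eq:tele}). The result is
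\begin{multline*}
T_m\bar e_m+\tfrac12\|x_m-z\|^2+\tfrac12\beta_m\|x_m-\bar x_{m-1}\|^2\\
\le T_{m-1}\bar e_{m-1}+\tfrac12\|x_{m-1}-z\|^2+\tfrac12\beta_m\|x_{m-1}-\bar x_{m-1}\|^2.
\end{multline*}
Because $x_m-\bar x_m=(1-\alpha_m)(x_m-\bar x_{m-1})$, inequality (\ref{eq:beta}) shows that the nonnegative energy
\[
E_m(z)=T_m\bar e_m+\tfrac12\|x_m-z\|^2+\tfrac12\beta_{m+1}\|x_m-\bar x_m\|^2
\]
is nonincreasing. It therefore converges.

The hypotheses force $\eta_m\to0$. By Proposition \ref{prop:approach}, the sequence $x_m$ is bounded and all its cluster points lie in $M$. Let $z$ and $z'$ be two of them. Only the middle term of the energy depends on the chosen solution, so
\[
\|x_m-z\|^2-\|x_m-z'\|^2=2E_m(z)-2E_m(z')
\]
converges. Along suitable subsequences its limits are $-\|z-z'\|^2$ and $\|z-z'\|^2$. Hence $z=z'$.

Finally, suppose $F$ is nondecreasing in $\eta$. Taking $u=x_{m-1}$ in (\ref{eq:descent}) gives $\bar e_0\ge e_1\ge e_2\ge\cdots$. Therefore $e_m\le\bar e_m\le E_0(z)/T_m$ for every $z\in M$, which proves (\ref{eq:rate}).
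\end{proof}

\begin{theorem}\label{thm:clock}
Let $r$ be a rule. If $\sup_\tau\tau r(\tau)<\infty$, then on every Heron problem, in every dimension, every run generated by $r$ converges to a solution, and $D(x_m)-D_*=O(1/\tau_m)$. If $\sup_\tau\tau r(\tau)=\infty$, then in every dimension $d\ge3$ there is a Heron problem on which all these runs diverge.
\end{theorem}
\begin{proof}
Since $\eps_m$ is nonincreasing, (\ref{eq:bounds}) and the descent property give
\[
\lambda_m\le\Lambda:=\frac{D(x_0)+\Gamma r(0)}{\Gamma^2}.
\]
Thus $\eta_m(1+\tau_m)\le\sup_\tau\tau r(\tau)+r(0)(1+\Lambda)$, and Theorem \ref{thm:energy} proves the first assertion. The second is Proposition \ref{prop:crease}, placed in a coordinate subspace.
\end{proof}

Rules need not be continuous, so the theorem covers continuation in stages of the kind used in \cite{CL}. For example, one may hold $\eps$ at $10^{-j}$ until the clock $\tau$ passes $10^{j/2}$. The iterates then always converge, whereas solving each stage exactly may fail. Consulting the clock also has a quantitative advantage.

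\begin{corollary}
The runs generated by $r(\tau)=1/(1+\tau)$ converge and satisfy
\[
D(x_m)-D_*\le Cm^{-1/2},
\]
where $C$ depends only on $\Gamma$ and on upper bounds for $D(x_0)$ and $d(x_0,M)$. For $d\ge2$, no preset positive sequence $\eps_m\to0$ has both properties on all Heron problems in $\Real^d$.
\end{corollary}
\begin{proof}
By (\ref{eq:bounds}), $(1+\tau_m)^2\ge(1+\tau_{m-1})^2+2/\Gamma$. Now apply (\ref{eq:rate}) with $L=2+\Lambda$, where $\Lambda$ is as in the previous proof.

A preset schedule that guarantees convergence is summable by Theorem \ref{thm:preset}. The Cauchy-Schwarz inequality, applied to tails, then gives
\[
A_m:=\eta_1+\cdots+\eta_m=o(\sqrt m).
\]
Fix $m$, and put $\delta=\min\{1,1/(2A_m)\}$. Take unit weights, $S=C_1=[0,1]\times\{0\}$, and $x_0=(1,0)$. Let $C_2$ be a line through the origin with $d((s,0),C_2)=\delta s$ on $S$. Here $\lambda_i\le\eta_i$, so the $i$th step has length at most $\delta\eta_i$. Hence $D(x_m)-D_*\ge\delta/2$, although $D(x_0)\le1$ and $d(x_0,M)=1$. Since $\delta\sqrt m\to\infty$ as $m\to\infty$, no uniform constant $C$ exists.
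\end{proof}

Our last application concerns the minimization of a loss $G$ over a closed convex set $C$. The proximal distance algorithm \cite{KZL} majorizes a quadratic distance penalty and iterates
\begin{equation}\label{eq:pd}
x_m=\arg\min_u\Big\{G(u)+\frac{\rho_m}2\|u-P_C(x_{m-1})\|^2\Big\}.
\end{equation}

\begin{theorem}\label{thm:pd}
Let $d\ge2$. Let $\rho_m$ be positive, nondecreasing, and unbounded, with $\sum_m1/\rho_m=\infty$. The following are equivalent.

(a) Whenever $G:\Real^d\to\Real$ is convex and Lipschitz and its minimizers on a closed convex set $C$ form a nonempty bounded set, the iterates (\ref{eq:pd}) converge to one of those minimizers from every starting point.

(b) $\inf_m\rho_m/\sqrt m>0$.
\end{theorem}
\begin{proof}
Put $\lambda_m=\eta_m=1/\rho_m$, and assume (b). Let $B$ exceed the Lipschitz constant of $G$. The minimizers of $f=G+B\,d(\cdot,C)$ are exactly the minimizers of $G$ on $C$. Define
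\[
F(x,\eta)=G(x)+\frac{d(x,C)^2}{2\eta}+\frac{B^2\eta}2\qquad(\eta>0),
\]
and let $F(\cdot,0)$ equal $G$ on $C$ and $\infty$ elsewhere. This function is jointly convex and dominates $f$, and it is a convex perturbation with $\ell=B^2/2$.

The quadratic in (\ref{eq:pd}) majorizes $d(u,C)^2/(2\eta_m)$. It equals the linearization of that function at $x_{m-1}$ plus $\|u-x_{m-1}\|^2/(2\lambda_m)$. Thus the proof of (\ref{eq:step}) gives (\ref{eq:descent}). Condition (b) implies $\eta_m=O(m^{-1/2})$ and $\tau_m=O(m^{1/2})$. Theorem \ref{thm:energy} now proves (a).

If (b) fails, then $m\eta_m^2$ is unbounded. Recursively choose increasing even integers $m_n$ and numbers $a_n=\eta_{m_n}/4$ such that
\[
\eta_{m_n/2}<a_{n-1},\qquad\omega_nm_n\eta_{m_n}^2\ge32.
\]
With the corresponding function $W$, take
\[
G(t,s)=-t+W(t,s)+\max\{|s|-1,0\},\qquad C=\{t\le0\},\qquad x_0=0.
\]
The solution set is $\{0\}\times[-1,1]$. Since $0\le W_t\le1/10$ and $|W_s|<1$, the optimality conditions in (\ref{eq:pd}) give inductively
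\[
t_m=\eta_m(1-W_t),\qquad s_m=P_{[-1,1]}(s_{m-1}-\eta_mW_s)
\]
for a subgradient of $W$ at $(t_m,s_m)$. For $m_n/2<m\le m_n$ we have $3a_n<t_m<a_{n-1}$, so (\ref{eq:push}) applies. The pushes toward $(-1)^n$ in these steps total at least $\omega_nm_n\eta_{m_n}^2/16\ge2$. Hence $s_{m_n}=(-1)^n$, and (a) fails. For $d>2$, add the absolute values of the remaining coordinates to $G$.
\end{proof}

\section{Conclusion}

Chi and Lange's restriction to cluster points turns out to be necessary. A smoothed Heron problem can respond to arbitrarily fine features of a target, and an algorithm that follows the smoothing path too faithfully inherits its oscillations. The remedy needs no additional projections. One adds up the step sizes that the MM algorithm already computes and keeps $\sqrt\eps$ nonincreasing and at most a constant divided by that sum.

Our counterexamples rely on exact ties among solutions. In particular, genericity in Proposition \ref{prop:plane} refers to the family $\mathcal K$, not to all Heron problems. We have not determined the exact threshold for rules in the plane, where the condition $r(\tau)=O(1/\tau)$ is sufficient but may not be necessary. Since Theorem \ref{thm:energy} uses nothing specific to distances, it should find uses in other smoothing and penalty methods.

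\end{document}
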